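# How Injective Can a Subsampled Hadamard Transform Be? A Log-Star Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subsampled randomized Hadamard transform flips the signs of a vector at random, applies the Walsh–Hadamard transform, and keeps $k$ coordinates. If the coordinates are drawn uniformly, it takes on the order of $r\log r$ of them to avoid annihilating a vector in a worst-case $r$-dimensional subspace.

This paper asks how good an oblivious subspace injection (OSI) the transform can be when the coordinates may come from *any* distribution. For every $k\ge \mathrm Cr$ and every ambient dimension $d\ge r^2$, we determine the best injectivity up to a universal constant. It is
$$\frac{1}{1+\max\{0,\ \log^* r-\log^*(k/r)\}},$$
where $\log^*$ is the iterated logarithm. In particular, the optimal injectivity at proportional embedding dimension is $\Theta(1/\log^* r)$. Constant injectivity is available when the oversampling factor is any fixed iterate of the logarithm.

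The optimal sampling scheme takes random cosets of random subspaces of $\mathbb Z_2^n$ at a tower of scales. The matching impossibility result covers every sketch that reads $k$ outputs of the transform, however it weights or combines them.

## 1. Introduction

Sketching algorithms compress a large matrix by multiplying it with a random test matrix. One of the oldest families of fast test matrices has the form
$$\Omega=DHS, \tag{1.1}$$
where $D$ is a diagonal matrix of random signs, $H$ is the $d\times d$ Walsh–Hadamard matrix, and $S$ is a sparse sampling matrix. When $S$ selects $k$ coordinates uniformly at random, $\Omega$ is the subsampled randomized Hadamard transform (SRHT).

The SRHT has a well-known weakness. On some $r$-dimensional subspaces, it must collect $r$ coupons to be injective at all, so it needs $k=\Omega(r\log r)$ [HMT11, Tro11]. The usual remedy keeps $\mathcal O(r)$ columns in $S$ but makes them denser. The sparsest version is the SparseRTT of Camaño, Epperly, Meyer & Tropp [CEMT25], where $S$ has $\mathcal O(r\log r)$ nonzero entries. Those authors cite the coupon collector example as the reason that this count cannot be reduced [CEMT25, Sec. 1.5.2].

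The example, however, presumes that the positions of the nonzero entries are essentially independent. This raises a question about the template (1.1) itself.

> *If we may read only $k$ outputs of a randomized Hadamard transform, chosen in any way that does not depend on the subspace, how much injectivity can we guarantee?*

**Theory.** We answer the question up to a universal constant for all $k\ge \mathrm Cr$. The answer is governed by the iterated logarithm.

**Design.** The optimum is attained by plain subsampling with equal weights. Only the distribution of the sampled coordinates changes.

**Why it matters.** Injectivity and isotropy suffice to control the error in randomized low-rank approximation and regression [CEMT25]. With $\mathcal O(r)$ sampled coordinates, uniform sampling gives no worst-case guarantee for these tasks. Our scheme gives a squared error within a factor $\mathcal O(\log^* r)$ of optimal. In the other direction, no test matrix (1.1) with $\operatorname{nnz}(S)=\mathcal O(r)$ has constant injectivity.

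### 1.1 Subspace injections and sampling schemes

**Definition 1.1** (Oblivious subspace injection [CEMT25, Def. 1.2]). Let $\mathbb F\in\{\mathbb R,\mathbb C\}$. A random matrix $\Omega$ with $d$ rows is an *$(r,\alpha)$-OSI* if $\mathbb E[\Omega\Omega^*]=I$ and each fixed $r$-dimensional subspace $\mathcal V\subseteq\mathbb F^d$ satisfies
$$\mathbb P\big\{\|\Omega^*x\|^2\ge\alpha\|x\|^2\ \text{ for all }x\in\mathcal V\big\}\ge\tfrac{19}{20}.$$

Throughout, $d=2^n$, and coordinates are indexed by the vector space $G=\mathbb Z_2^n$. The characters are the vectors $\chi_t\in\mathbb R^G$ with entries $\chi_t(x)=(-1)^{t\cdot x}$. Column $t$ of $H$ is $d^{-1/2}\chi_t$. A list $T=(t_1,\dots,t_k)$ of points of $G$ determines a test matrix and a Gram matrix:
$$\Omega_T:=\frac1{\sqrt k}\,D\,[\chi_{t_1}\ \cdots\ \chi_{t_k}],\qquad A_T:=\frac1k\sum_{i=1}^k\chi_{t_i}\chi_{t_i}^*.$$
Here $D$ has iid Rademacher diagonal entries, independent of $T$. This is (1.1) with $S$ a scaled subsampling matrix. Since $\Omega_T\Omega_T^*=DA_TD$ and $A_T$ has unit diagonal, $\Omega_T$ is isotropic for every distribution of $T$.

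### 1.2 Main results: A log-star law

Let $\log^*x$ be the number of times that $\log_2$ must be applied to $x$ to reach a value at most one. Define
$$\Delta(r,k):=1+\max\{0,\ \log^*r-\log^*(k/r)\}.$$

**Theorem 1.2** (Subsampling: Achievable injectivity). *For every $r\le d$ and $k\ge\mathrm Cr$, there is a random list $T$ with at most $k$ entries for which $\Omega_T$ is an $(r,\alpha)$-OSI with*
$$\alpha=\mathrm c/\Delta(r,k).$$

**Theorem 1.3** (No sampling matrix does better). *Assume that $d\ge r^2$ and $k\ge r$. Let $D$ be a random diagonal unitary matrix, and let $S$ be a random matrix with at most $k$ nonzero rows. Their joint distribution is arbitrary. If $DHS$ is an $(r,\alpha)$-OSI, then*
$$\alpha\le\mathrm C/\Delta(r,k).$$

Write $\log^{(j)}$ for the $j$-fold iterate of $x\mapsto\max\{1,\log_2x\}$. The following cases come from evaluating $\Delta$.

**Corollary 1.4** (Two regimes). *Assume that $d\ge r^2\ge4$.*

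1. ***Proportional embedding dimension.*** *If $k/r$ is a sufficiently large constant, the best injectivity of a test matrix (1.1) that reads $k$ coordinates is $\Theta(1/\log^*r)$.*
2. ***Constant injectivity.*** *For each $j\ge1$, sampling $\mathcal O(r\log^{(j)}r)$ coordinates achieves injectivity $\mathrm c/j$. Conversely, injectivity $\alpha$ requires $S$ to have at least $r\log^{(j)}r$ nonzero rows, where $j=\lceil\mathrm C/\alpha\rceil$.*

The error bounds in [CEMT25, Thms. 1.3 and 1.4] for the randomized SVD, the Nyström approximation and sketch-and-solve regression scale as $1/\alpha$. They therefore hold with a factor $\mathcal O(\Delta(r,k))$ for the test matrix of Theorem 1.2. This matrix costs no more to apply than an SRHT.

### 1.3 The CosetTower sampling scheme

The following construction covers the essential range of parameters. In it, $\gamma_0$ and $r_0$ are large universal constants.

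**Definition 1.5** (CosetTower). Assume that $r\ge r_0$ and $k<d$, and that $\gamma:=k/r$ satisfies $\gamma_0\le\gamma\le\log_2r$. Set
$$p_*:=\lceil(\log_2r)^4\rceil,\qquad p_1:=\lceil\log_2\gamma\rceil,\qquad p_{j+1}:=\min\big\{\lfloor2^{p_j^{1/4}}\rfloor,\ p_*\big\}.$$
Let $J$ be the first index with $p_J=p_*$. For $j=1,\dots,J$, put
$$m_j:=p_j^7,\qquad\kappa_j:=\tfrac14\,(2^{-j}+1/J).$$
Let $b_j$ be the largest power of two for which $k_j:=b_jm_j\le\kappa_jk$. A *CosetTower* is the concatenation of the following independent lists.

- **Level $j$, for $1\le j\le J$.** Draw a uniformly random subspace $L_j\subseteq G$ with $b_j$ elements. List the points of $m_j$ independent, uniformly random cosets of $L_j$.
- **Uniform part.** List $k_0:=k-\sum_{j\ge1} k_j\ge k/2$ independent uniform points.

### 1.4 Comparison with earlier work

| Sampling matrix $S$ | Embedding dimension | $\operatorname{nnz}(S)$ | Injectivity |
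|---|---|---|---|
| Uniform subsampling [Tro11] | $o(r\log r)$ | $o(r\log r)$ | $0$ |
| Uniform subsampling [Tro11] | $\mathcal O(r\log r)$ | $\mathcal O(r\log r)$ | constant |
| CountSketch [CFS21] | $\mathcal O(r)$ | $d$ | constant |
| LESS [CDD25] | $\mathcal O(r)$ | $\mathcal O(r\log^3r)$ | constant |
| SparseCol [CEMT25] | $\mathcal O(r)$ | $\mathcal O(r\log r)$ | $1/2$ |
| **CosetTower** | $\mathcal O(r\log^{(j)}r)$ | $\mathcal O(r\log^{(j)}r)$ | $\mathrm c/j$ |
| **CosetTower** | $\mathcal O(r)$ | $\mathcal O(r)$ | $\mathrm c/\log^*r$ (optimal) |

*Table 1. Test matrices of the form (1.1). The earlier guarantees are quoted from [CEMT25, Sec. 4.4], and they may need a side condition such as $r\ge\log d$.*

One can also attack the logarithm by leaving the template (1.1). Yang [Yan26] treats the transform with a second round of random signs and a second Hadamard factor. Our question concerns a single round.

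For sparse test matrices, Huang, Rudelson & Tikhomirov [HRT26] proved that constant row sparsity is incompatible with constant injectivity at $k=\mathcal O(r)$. Beretta et al. [BBG+26] located the threshold sparsity near $\sqrt{\log r}$. Both lower bounds assume that the rows of $\Omega$ have small overlaps, so they do not apply to the dense matrices (1.1).

Our results have three limits. They concern only the Walsh–Hadamard transform. They do not bound the largest singular value. Their constants are very poor, so we do not reach the value $\alpha=1/2$, and we make no claim about practical performance.

### 1.5 How the proofs work

**Uniform samples (Section 2).** We show that $\mathcal O(r)$ uniform samples can only miss vectors whose transform is concentrated on a very small set. After the random signs are applied, such vectors must live on the at most $2r$ coordinates of large leverage. The proof restricts a random matrix to polynomials of low degree in the samples. Operator representations of this type are classical, and Heidary [Hei26] used one to bound moments of sparse test matrices. A division into flat vectors and heavy coordinates also appears in [BBG+26].

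**Cosets (Section 3).** Sampling on cosets of a subspace hashes the coordinates into buckets. This fact underlies sparse Hadamard transforms [SHV15], and unions of subgroups appear in Kämmerer's multiple rank-1 lattices [Käm18]. Each level of the CosetTower recovers all but an exponentially small fraction of the heavy coordinates, much as in log-star algorithms for parallel hashing [GMV91]. We control bucket loads with the potential argument of Jaber, Kumar & Zuckerman [JKZ25]. A weight-doubling argument keeps the errors of different levels from adding up.

**Stars and holes (Section 4).** For the converse, we sort the sample points by how many additive quadruples contain them. Points in many quadruples can be cancelled by a function with few frequencies, in the spirit of the tree vectors of [HRT26]. Points in few quadruples leave holes, as in the coupon collector example. A pigeonhole argument over a tower of scales, familiar from regularity lemmas [Gre05], finds a scale where the remaining points have weight $\mathcal O(1/\Delta)$.

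### 1.6 Outline

Section 2 analyzes uniform sampling. Section 3 proves Theorem 1.2, and Section 4 proves Theorem 1.3. Section 5 concludes. The appendices prove three supporting lemmas.

### 1.7 Notation and terminology

We write $\log$ for the base-two logarithm and $\|\cdot\|$ for the Euclidean or spectral norm. The letters $\mathrm c,\mathrm C$ stand for positive universal constants. The symbol $o(1)$ denotes a quantity that tends to zero as $r\to\infty$, uniformly in the other parameters.

The symbol $\mathbb E_t$ is the uniform average over $t\in G$, so $\mathbb E_t[\chi_t\chi_t^*]=I$. The *density* of $E\subseteq G$ is $|E|/d$. For $X\subseteq G$, the coordinate projector is $\Pi_X$, and $v_X:=\Pi_Xv$. For weights $q$ on $G$, we put $q(X):=\sum_{x\in X}q_x$.

For $v\in\mathbb R^G$ and $E\subseteq G$, define
$$v^E:=\mathbb E_t\big[1_{t\in E}\langle\chi_t,v\rangle\chi_t\big],\qquad\sigma_E(v)^2:=\mathbb E_t\big[1_{t\notin E}\langle\chi_t,v\rangle^2\big].$$
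The map $v\mapsto v^E$ is an orthogonal projection. Parseval's identity and Cauchy–Schwarz give
$$\|v-v^E\|=\sigma_E(v),\qquad\|v^E\|_\infty^2\le(|E|/d)\,\|v\|^2. \tag{1.2}$$

## 2. Uniform sampling

This section describes what uniform samples can detect. Section 2.1 states a general sampling lemma, and Section 2.2 explains the effect of the random signs. Section 2.3 applies both to the ordinary SRHT. We abbreviate
$$\delta:=r^{-0.9},\qquad\eta:=r^{-0.1}.$$

### 2.1 Basic technical observation: Only localized vectors are missed

**Lemma 2.1** (Sample covariance: Comparison with trimmed covariance). *Let $p\le m$ be positive integers. Let $(f_t:t\in G)$ be vectors in a Euclidean space, and put $\Sigma_E:=\mathbb E_t[1_{t\notin E}f_tf_t^*]$. Assume that $\|f_t\|^2\le m$ for all $t$ and that $\Sigma_\emptyset\preceq pI$. Let $B$ be a psd matrix such that*
$$B\preceq I+\Sigma_E\quad\text{for every $E$ with density at most }p^4/m.$$
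*Draw $t_1,\dots,t_m$ independently and uniformly. Except with probability $\mathrm Cm^2e^{-\mathrm c\sqrt p}$,*
$$B\preceq10\,I+\frac4m\sum_{i=1}^mf_{t_i}f_{t_i}^*.$$

The proof is in Appendix A. Unlike the matrix Chernoff inequality, the lemma needs no logarithmic gap between $\|f_t\|^2$ and the number of samples. The logarithms enter only through the size of the trimmed sets.

**Corollary 2.2** (Uniform samples complete a lower bound). *Let $r\le m\le r^2$. Let $\mathsf a,\mathsf b$ be nonnegative quadratic forms on a subspace $\mathcal W\subseteq\mathbb R^G$, and let $E_0$ have density at most $\delta/2$. Suppose that every $v\in\mathcal W$ satisfies:*

- **(U1)** $\|v\|^2\le(\log r)\,\mathsf b(v)$;
- **(U2)** $\langle\chi_t,v\rangle^2\le(m/20)\,\mathsf b(v)$ *for all* $t\notin E_0$;
- **(U3)** $\mathsf b(v)\le\mathsf a(v)+\sigma_E(v)^2$ *for every $E$ with density at most $\delta$.*

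*Let $A_0$ be the Gram matrix of $m$ independent uniform points. With probability $1-o(1)$,*
$$\mathsf b(v)\le20\,\mathsf a(v)+8\,v^*A_0v\quad\text{for all }v\in\mathcal W.$$

*Proof.* Give $\mathcal W$ the squared norm $\mathsf a+\mathsf b/20$. Let $f_t$ represent the functional $v\mapsto1_{t\notin E_0}\langle\chi_t,v\rangle$, let $B$ represent $\mathsf b$, and take $p=\lceil\log^4r\rceil$. For large $r$, we have $20\log r\le p\le m$ and $p^4/m\le\delta/2$. The hypotheses of Lemma 2.1 follow from (U1), from (U2), and from (U3) applied to $E\cup E_0$. The lemma yields $\mathsf b(v)\le10\,\mathsf a(v)+\mathsf b(v)/2+4v^*A_0v$. ∎

### 2.2 Random signs reduce a subspace to its leverage scores

**Imported Theorem 2.3** (Hypercontractivity [OD14, Thm. 9.21]). *A real polynomial $\xi$ of degree at most two in independent Rademacher variables satisfies $(\mathbb E\,\xi^8)^{1/8}\le7\,(\mathbb E\,\xi^2)^{1/2}$.*

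**Lemma 2.4** (Localized vectors see only the diagonal). *Fix an orthogonal projector $P$ on $\mathbb R^G$ with rank at most $r$. Fix a real matrix $N$ whose columns have $\ell_1$ norm at most $r^{0.01}$. With probability $1-o(1)$ over $D$, both statements hold:*

1. *For every $v$ and every $E$ with density at most $\delta$, the vector $y=N^*v^E$ satisfies*
$$y^*DPDy\le\sum_xP_{xx}y_x^2+\eta\,\|v^E\|^2.$$
2. *The set $\{t:\chi_t^*DPD\chi_t>2r\}$ has density at most $\delta/2$.*

*Proof.* Let $P^\circ$ be the off-diagonal part of $P$. For vectors $a,a'$ with entries bounded by $K$ in magnitude,
$$\mathbb E\,(a^*DP^\circ Da')^2=\sum_{\{x,y\}:\,x\ne y}P_{xy}^2\,(a_xa'_y+a_ya'_x)^2\le2K^4r. \tag{2.1}$$
Define $\xi(t,t'):=(N^*\chi_t)^*DP^\circ D(N^*\chi_{t'})$. The entries of $N^*\chi_t$ are bounded by $r^{0.01}$. By (2.1), Imported Theorem 2.3 and Jensen's inequality,
$$\mathbb E\,\|\xi\|_{L^8(G\times G)}\le10\,r^{0.52},$$
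where function norms refer to the uniform probability measure.

Write $v^E=\mathbb E_t[g(t)\chi_t]$, where $g$ is supported on $E$ and $\|g\|_{L^2}=\|v^E\|$. Two applications of Hölder's inequality give
$$y^*DP^\circ Dy=\mathbb E_{t,t'}\big[g(t)g(t')\xi(t,t')\big]\le\|g\|_{L^{8/7}}^2\|\xi\|_{L^8}\le\delta^{3/4}\|\xi\|_{L^8}\|v^E\|^2.$$
The factor $\delta^{3/4}\|\xi\|_{L^8}$ does not depend on $v$ or $E$, and its mean is at most $10r^{-0.155}$. Markov's inequality proves the first statement.

By (2.1) with $K=1$ and Chebyshev's inequality, each $t$ lies in the set from the second statement with probability at most $2/r$. Apply Markov's inequality to the density of this set. ∎

### 2.3 Application: The ordinary SRHT

These two tools already show that, at proportional embedding dimension, the SRHT fails only on subspaces that nearly contain a standard basis vector.

**Proposition 2.5** (SRHT: Coherence below one suffices). *Fix $\varepsilon\in(0,1)$, and let $r$ be sufficiently large in terms of $\varepsilon$. Let $P$ be the projector onto an $r$-dimensional subspace $\mathcal V\subseteq\mathbb R^G$, and assume that $\max_xP_{xx}\le1-\varepsilon$. Let $T$ consist of $\lceil80r/\varepsilon\rceil$ independent uniform points. With probability at least $19/20$, we have $\|\Omega_T^*x\|^2\ge(\varepsilon/16)\|x\|^2$ for all $x\in\mathcal V$.*

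*Proof.* Use Lemma 2.4 with $N=I$. For a unit vector $v\in D\mathcal V$ and a set $E$ with density at most $\delta$,
$$\|v^E\|^4=\langle v^E,v\rangle^2\le(v^E)^*DPDv^E\le(1-\varepsilon+\eta)\|v^E\|^2.$$
Hence $\sigma_E(v)^2\ge\varepsilon/2$. Apply Corollary 2.2 on $D\mathcal V$ with $\mathsf a=0$ and $\mathsf b(v)=(\varepsilon/2)\|v\|^2$, taking $E_0$ from the second part of Lemma 2.4. ∎

## 3. CosetTowers give OSIs

The levels of the CosetTower handle the coordinates of large leverage. Section 3.1 studies one level, and Section 3.2 combines the levels. Section 3.3 adds the signs and the uniform part to prove Theorem 1.2.

### 3.1 One level: Hashing and decoding

Let $L\subseteq G$ be a subspace with $b$ elements. We call the $b$ cosets of $L^\perp$ *buckets*. The Gram matrix $A$ of the cosets $t_1+L,\dots,t_m+L$ has entries
$$A_{xy}=1_{x+y\in L^\perp}\cdot\frac1m\sum_{i=1}^m\chi_{t_i}(x)\chi_{t_i}(y). \tag{3.1}$$
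Thus $A$ is block diagonal. Each block is the Gram matrix of $t_1,\dots,t_m$ restricted to one bucket.

**Lemma 3.1** (Linear hashing: Overloaded buckets are rare). *Let $p\ge2$ and $m=p^7$. Let $w:G\to[0,2p^5]$ satisfy $w(G)\le bm/2$, and let $L$ be a uniformly random subspace with $b$ elements. With probability at least $1-4/p$, the buckets of weight greater than $m$ have total weight at most $bm\,e^{-p/4}$.*

The proof is in Appendix B. The next lemma says that one level recovers nearly all coordinates in a target set $X$, up to an error operator $N$. The weights $q$ specify how strongly each coordinate is kept out of the error.

**Lemma 3.2** (One level). *Let $p$ be a sufficiently large integer, and let $m=p^7$. Fix weights $q:G\to(0,p]$ and a set $X\subseteq G$ with*
$$q(G)+p^5|X|\le bm/2.$$
*Let $A$ be the matrix (3.1), where $L$ and $t_1,\dots,t_m$ are independent and uniform. With probability at least $1-5/p$, there are a set $\mathcal R\subseteq G$ and a matrix $N$ with the following properties, where $Y:=X\cap\mathcal R$.*

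1. *We have $|X\setminus\mathcal R|\le bm\,2^{-p^{1/3}}$ and $q(\mathcal R)\le m|X|$.*
2. *For all $v\in\mathbb R^G$,*
$$\|(\Pi_Y-N)v\|^2\le20\,v^*Av\qquad\text{and}\qquad\|Nv\|^2\le20\sum_{x\in\mathcal R}v_x^2/q_x.$$
3. *We have $N=\Pi_YN$, and each column of $N$ has $\ell_1$ norm at most $6p$.*

*Proof.* Call a bucket $\mathcal C$ *light* if $q(\mathcal C)+p^5|X\cap\mathcal C|\le m$. A light bucket contains at most $p^2$ points of $X$. Apply Lemma 3.1 to $w=q+p^51_X$. Except with probability $4/p$, at most $bm\,e^{-p/4}$ points of $X$ lie outside the light buckets.

Condition on $L$, and fix a light bucket $\mathcal C$. Let $Q$ be the diagonal matrix of the weights on $\mathcal C$. The vectors $f_t:=Q^{1/2}(\chi_t|_{\mathcal C})$ satisfy $\|f_t\|^2\le m$ and $\Sigma_\emptyset=Q\preceq pI$. Let $u\in\mathbb R^{\mathcal C}$, put $v=Q^{1/2}u$, and let $E$ have density at most $p^4/m=p^{-3}$. By (1.2),
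$$\|v_X\|\le\sigma_E(v)+\sqrt{p^2\cdot p^{-3}}\,\|v\|\le(u^*\Sigma_Eu)^{1/2}+\|u\|.$$
So Lemma 2.1 applies with $B=\frac12Q\,\Pi_{X\cap\mathcal C}$. Let $A_{\mathcal C}$ be the block of $A$ on $\mathcal C$. Except with probability $\mathrm Cp^{14}e^{-\mathrm c\sqrt p}$,
$$\Pi_{X\cap\mathcal C}\preceq20\,F_{\mathcal C},\qquad\text{where }F_{\mathcal C}:=A_{\mathcal C}+Q^{-1}. \tag{3.2}$$

Let $\mathcal R$ be the union of the light buckets that meet $X$ and satisfy (3.2). There are at most $|X|$ such buckets, so $q(\mathcal R)\le m|X|$. By Markov's inequality, except with probability $1/p$, at most $\mathrm Cp^{15}e^{-\mathrm c\sqrt p}|X|$ points of $X$ lie in light buckets that violate (3.2). Since $|X|\le bm$, the first property follows for large $p$.

Define $N$ to be block diagonal. Its block is $\Pi_{X\cap\mathcal C}F_{\mathcal C}^{-1}Q^{-1}$ when $\mathcal C\subseteq\mathcal R$, and it is zero otherwise. For $\mathcal C\subseteq\mathcal R$, the block of $\Pi_Y-N$ is then $\Pi_{X\cap\mathcal C}F_{\mathcal C}^{-1}A_{\mathcal C}$. The second property follows from the bounds
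$$\|\Pi_{X\cap\mathcal C}F_{\mathcal C}^{-1/2}\|^2\le20,\qquad\|F_{\mathcal C}^{-1/2}A_{\mathcal C}^{1/2}\|\le1,\qquad\|F_{\mathcal C}^{-1/2}Q^{-1/2}\|\le1.$$

Because $A$ has unit diagonal, the second property shows that each column of $N$ has Euclidean norm at most $1+\sqrt{20}<6$. Each column has at most $p^2$ nonzero entries, which gives the third property. ∎

### 3.2 Many levels: Doubling the weights

We fix the constants in Definition 1.5 by first choosing $\gamma_0$ large and then choosing $r_0$ large. In particular, $p_1$ exceeds any absolute constant that we need.

Below the cap $p_*$, the recursion gives $p_{j+1}\ge2p_j$ and $p_{j+2}\ge2^{p_j}$. Since $\log^*p_1\ge\log^*\gamma-1$ and $p_{J-1}\le r$, we obtain $\lfloor(J-2)/2\rfloor\le\Delta(r,k)$. Therefore
$$J\le5\,\Delta(r,k). \tag{3.3}$$
It follows that $2^Jp_1\le p_*$ for large $r$. Set $\beta_j:=2000\cdot2^j$. For all $j\le J$,
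$$1/\kappa_j\le\beta_j\le2^{j-1}p_1\le p_j,\qquad\beta_j\kappa_j\ge500,\qquad k_j\ge\kappa_jk/2. \tag{3.4}$$
The numbers $b_j$ are well defined because $m_j\le p_*^7\le\kappa_jk$ and $k<d$.

Let $A_j$ be the Gram matrix of level $j$, and let $A_0$ be that of the uniform part. Then
$$v^*A_Tv=\mathsf a(v)+\frac{k_0}k\,v^*A_0v,\qquad\text{where }\mathsf a(v):=\sum_{j=1}^J\frac{k_j}k\,v^*A_jv. \tag{3.5}$$

Adding the error bounds of the $J$ levels directly would cost an extra factor of $J$. To avoid it, we double the weight of a coordinate whenever it contributes to an error. The later levels involve so few coordinates that the total weight barely grows.

**Proposition 3.3** (All levels). *Fix $X_0\subseteq G$ with $|X_0|\le2r$. Fix weights $\omega_x\in(0,2]$ for $x\notin X_0$, with sum at most $2r$. With probability at least $1-10/p_1$ over the levels, there are a partition $X_0=Y_1\cup\dots\cup Y_J$ and a matrix $N$ with the following properties. Put $\omega_x:=\beta_j$ for $x\in Y_j$, and put $\Gamma:=\sum_j\sqrt{\kappa_j}\,\Pi_{Y_j}$. Then, for all $v$,*
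$$\|(\Gamma-N)v\|^2\le40\,\mathsf a(v),\qquad\|Nv\|^2\le40\sum_{x\in G}v_x^2/\omega_x,\qquad\omega(X_0)\le k/p_1.$$
*Moreover, the columns of $N$ have $\ell_1$ norm at most $r^{0.01}$.*

*Proof.* Let $\omega^{(1)}$ equal $\omega$ outside $X_0$ and $\beta_1$ on $X_0$. At level $j$, condition on the earlier levels and apply Lemma 3.2 with
$$p=p_j,\qquad X=X_{j-1},\qquad q=\kappa_j\,\omega^{(j)}.$$
This produces $\mathcal R_j$, $Y_j$ and $N_j$. Set $X_j:=X_{j-1}\setminus\mathcal R_j$. Obtain $\omega^{(j+1)}$ by doubling $\omega^{(j)}$ on $\mathcal R_j\cup X_{j-1}$. Then $\omega^{(j)}\le\beta_j\le p_j$ everywhere, and $\omega^{(j)}=\beta_j$ on $X_{j-1}$.

We verify by induction that, as long as the applications of the lemma succeed,
$$|X_{j-1}|\le k\,p_j^{-10}\qquad\text{and}\qquad\omega^{(j)}(G)\le\frac k{p_1^2}+\sum_{i<j}\frac{2k}{p_i^2}\le\frac k{p_1}. \tag{3.6}$$
For $j=1$, both quantities are at most $8002\,k/\gamma$, while $p_1=\lceil\log\gamma\rceil$. So (3.6) holds when $\gamma_0$ is large.

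Assume (3.6) at level $j$. By (3.4),
$$q(G)+p_j^5|X_{j-1}|\le\kappa_jk/p_1+kp_j^{-5}\le\kappa_jk/4\le k_j/2,$$
so Lemma 3.2 applies. It gives $|X_j|\le k\,2^{-p_j^{1/3}}\le k\,p_{j+1}^{-10}$. The total weight increases by at most
$$(m_j/\kappa_j+\beta_j)\,|X_{j-1}|\le2p_j^8\cdot kp_j^{-10}.$$
This completes the induction. The failure probabilities sum to at most $\sum_j5/p_j\le10/p_1$.

At the last level, $|X_J|\le k\,2^{-(\log r)^{4/3}}<1$. Hence the sets $Y_j$ partition $X_0$. Weights never decrease, so $\omega(X_0)\le\omega^{(J)}(G)\le k/p_1$.

Define $N:=\sum_j\sqrt{\kappa_j}\,N_j$. Its columns have $\ell_1$ norm at most $6Jp_*\le r^{0.01}$. The sets $Y_j$ are disjoint, so
$$\|(\Gamma-N)v\|^2\le20\sum_j\kappa_j\,v^*A_jv\le40\,\mathsf a(v)$$
and
$$\|Nv\|^2\le20\sum_xv_x^2\sum_{j:\,x\in\mathcal R_j}\frac1{\omega_x^{(j)}}.$$
At the first level $j$ with $x\in\mathcal R_j$, we have $\omega_x^{(j)}=\omega_x$. The weight doubles after each such level. Hence the inner sum is at most $2/\omega_x$. ∎

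### 3.3 Proof of Theorem 1.2

**Reductions.** We prove the injectivity bound for all subspaces with dimension at most $r$.

- The real and imaginary parts of a complex subspace span a real subspace with dimension at most $2r$. Since $\Omega_T$ is real, we may assume that $\mathbb F=\mathbb R$.
- By increasing $r$ to $r_0$ if necessary, we may assume that $r\ge r_0$.
- If $k>r\log r$, we use only $\lfloor r\log r\rfloor$ samples.
- If $k\ge d$, we list all of $G$, which gives injectivity one.

The first three steps change $\Delta$ by at most a constant factor. With $\mathrm C$ large enough, we are left with the setting of Definition 1.5. Let $T$ be a CosetTower.

**Setup.** Fix $\mathcal V$, with projector $P$. Define $X_0:=\{x:P_{xx}>1/2\}$, so $|X_0|\le2r$. Let $P'$ be the projector onto $\Pi_{X_0^c}\mathcal V$. It has rank at most $r$, and its diagonal vanishes on $X_0$.

Apply Proposition 3.3 with $\omega_x:=P'_{xx}+1/d$ for $x\notin X_0$. The resulting matrices $\Gamma$ and $N$ do not depend on $D$, and $\|\Gamma\|\le1$. Next, apply Lemma 2.4 to the pairs $(P,I)$ and $(P',\Gamma N)$. We work on the event that all these conclusions hold.

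For $v\in D\mathcal V$, define
$$Z(v):=\|v_{X_0^c}\|^2+\sum_j\beta_j^{-1}\|v_{Y_j}\|^2,\qquad F(v):=\|v_{X_0^c}\|^2+\|\Gamma v\|^2.$$
By (3.4) and the bound $\kappa_j\ge1/(4J)$,
$$Z(v)\le\|v_{X_0^c}\|^2+\tfrac1{500}\|\Gamma v\|^2\le F(v),\qquad\frac{\|v\|^2}{4J}\le F(v)\le\|v\|^2. \tag{3.7}$$
The vector $v_{X_0^c}$ lies in the range of the projector $DP'D$. So Cauchy–Schwarz gives, for every $y\in\mathbb R^G$,
$$\langle y,v\rangle^2\le Z(v)\Big(y^*DP'Dy+\sum_{x\in X_0}\omega_xy_x^2\Big). \tag{3.8}$$

Our goal is to verify the hypotheses of Corollary 2.2 for a multiple of $F$. Fix a unit vector $v\in D\mathcal V$ and a set $E$ with density at most $\delta$. Abbreviate $w:=v^E$ and $\sigma:=\sigma_E(v)=\|v-w\|$.

**Coordinates of small leverage.** The projector $I-DPD$ annihilates $v$, so $w^*(I-DPD)w\le\sigma^2$. Lemma 2.4 then gives $\sum_x(1-P_{xx})w_x^2\le\sigma^2+\eta$. Consequently,
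$$\|v_{X_0^c}\|^2\le2\sigma^2+2\|w_{X_0^c}\|^2\le6\sigma^2+4\eta. \tag{3.9}$$

**Coordinates of large leverage.** Put $y:=N^*\Gamma w$. We have the identity
$$\|\Gamma w\|^2=\langle\Gamma w,\Gamma(w-v)\rangle+\langle\Gamma w,(\Gamma-N)v\rangle+\langle y,v\rangle.$$
Proposition 3.3 says that $\|N\operatorname{diag}(\omega)^{1/2}\|^2\le40$, so $\sum_x\omega_xy_x^2\le40\|\Gamma w\|^2$. Combining this with (3.8) and Lemma 2.4 yields
$$\langle y,v\rangle^2\le Z(v)\big(40\|\Gamma w\|^2+\eta\big).$$
Since $Z(v)\le1$, the identity implies
$$\|\Gamma w\|^2\le\|\Gamma w\|\Big(\sigma+\sqrt{40\,\mathsf a(v)}+\sqrt{40\,Z(v)}\Big)+\sqrt\eta.$$
Thus $\|\Gamma w\|^2\le3\sigma^2+120\,\mathsf a(v)+120\,Z(v)+2\sqrt\eta$, and so
$$\|\Gamma v\|^2\le8\sigma^2+240\,\mathsf a(v)+240\,Z(v)+4\sqrt\eta.$$

Substitute the first bound in (3.7), move the term $\frac{240}{500}\|\Gamma v\|^2$ to the left, and use (3.9). We obtain
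$$F(v)\le\tfrac12\mathrm C_1\big(\sigma^2+\mathsf a(v)+\sqrt\eta\big)$$
for an absolute constant $\mathrm C_1$ that does not depend on $\gamma_0$. For large $r$, we have $\mathrm C_1\sqrt\eta\le1/(4J)\le F(v)$. Therefore
$$F(v)\le\mathrm C_1\big(\sigma_E(v)^2+\mathsf a(v)\big). \tag{3.10}$$

**The uniform part.** Apply Corollary 2.2 on $D\mathcal V$ with
$$m=k_0,\qquad\mathsf b=F/\mathrm C_1,\qquad E_0=\{t:\chi_t^*DP'D\chi_t>2r\}.$$
Condition (U3) is (3.10). Condition (U1) follows from (3.7), because $4\mathrm C_1J\le\log r$. For $t\notin E_0$, inequality (3.8) gives
$$\langle\chi_t,v\rangle^2\le(2r+k/p_1)\,F(v)\le(2\mathrm C_1k/p_1)\,\mathsf b(v).$$
This implies (U2) once $p_1\ge80\,\mathrm C_1$. By the corollary and (3.5),
$$\frac{\|v\|^2}{4\mathrm C_1J}\le\mathsf b(v)\le20\,\mathsf a(v)+8\,v^*A_0v\le20\,v^*A_Tv\quad\text{for all }v\in D\mathcal V.$$
The total failure probability is at most $10/p_1+o(1)\le1/20$. Finally, $\|\Omega_T^*x\|^2=(Dx)^*A_T(Dx)$, and $J\le5\Delta$ by (3.3). ∎

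## 4. No sampling matrix does better

This section proves Theorem 1.3. Section 4.1 reduces it to a statement about a fixed measure on $G$. Section 4.2 builds the hard subspace. Sections 4.3 and 4.4 find a vector in that subspace which the measure nearly misses. The parameters $J,m,b$ and the set $T$ are defined afresh here.

We may assume that $\Delta=\Delta(r,k)$ exceeds a large constant, because $\alpha\le1$. Put $\gamma:=k/r$ and $J:=\lfloor\Delta/10\rfloor$. Then $\gamma\le r$, so $k\le d$.

### 4.1 Reduction to a fixed measure

Let $\mu$ be a nonnegative measure on $G$. Call a set $X\subseteq G$ *weak for $\mu$* if some nonzero real function $g\in\operatorname{span}\{\chi_x:x\in X\}$ satisfies
$$\sum_t\mu(t)\,g(t)^2\le\frac{2400}J\cdot\mathbb E_t\,g(t)^2.$$
Every superset of a weak set is weak. So is every translate, because multiplying $g$ by a character does not change $g^2$.

**Proposition 4.1** (An oblivious weak set). *There is a random set $X$ with $|X|\le r$ that has the following property. For each measure $\mu$ with at most $k$ atoms and $\mu(G)\le2$, the set $X$ is weak for $\mu$ with probability at least $1/2$.*

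*Proof of Theorem 1.3.* Define $\mu(t):=\|S^*e_t\|^2/d$. Isotropy gives $\mathbb E\,\mu(G)=\mathbb E\|DHS\|_{\rm F}^2/d=1$. Hence $\mu(G)\le2$ with probability at least $1/2$.

Independently, draw $X$ from Proposition 4.1 and draw a uniform point $x_0\in G$. Suppose that $X$ is weak, with a witness $g$ normalized so that $\mathbb E_tg^2=1$. The coefficients of $\chi_{x_0}g$ in the basis of characters form a unit vector $v$ supported on $x_0+X$. Moreover, $(Hv)_t=d^{-1/2}\chi_{x_0}(t)g(t)$. Averaging over $x_0$ removes the cross terms:
$$\mathbb E_{x_0}\|S^*Hv\|^2=\sum_t\mu(t)g(t)^2\le2400/J.$$

The unit vector $Dv$ is also supported on $x_0+X$, and $(DHS)^*Dv=S^*Hv$. By Markov's inequality, with overall probability at least $1/8$, some unit vector supported on $x_0+X$ has a sketch with squared norm at most $4800/J$.

By Fubini's theorem, the same is true for one fixed value of the set $x_0+X$. Enlarge this set to have $r$ elements. Since $1/8>1/20$, the OSI property on the associated coordinate subspace forces $\alpha\le4800/J$. ∎

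### 4.2 The construction: A tower of scales

Define
$$M_1:=\max\{\lceil\gamma\rceil,J\},\qquad M_{j+1}:=2^{2^{2^{2^{M_j}}}}\quad(1\le j\le J).$$
Then $\log^*M_{J+1}\le\log^*\gamma+5J+1\le\log^*r-2$. Hence $M_{J+1}\le\log r\le\sqrt r$.

At scale $j$, write $M=M_j$ and set
$$\ell:=M^2,\quad m:=M4^\ell,\quad\tau:=1600M^2m^2,\quad s:=100(2\tau)^m,\quad\lambda:=8M^2ms.$$
Let $b=2^a$ be the largest power of two with $(m+1)sb\le r/J$. Then $b\ge r/(4Mms)$. For large $M$, we have $\lambda\le2^{m^2}$ and $3m^2+1\le2^{2^M}$. These estimates give
$$4^{\lambda^3}\le M_{j+1}\le\sqrt r,\qquad2k/b\le\lambda,\qquad b\ge r/\lambda\ge\sqrt r\ge e^{10\lambda}. \tag{4.1}$$

Draw a uniformly random linear map $\phi:G\to\mathbb Z_2^a$, and let $U:=\operatorname{range}(\phi^{\mathsf T})\subseteq G$. Independently, draw iid uniform points $y_{i,e}\in G$ for $0\le i\le m$ and $1\le e\le s$. Define
$$X^{(j)}:=\bigcup_{i,e}\,(y_{i,e}+U),\qquad X:=\bigcup_{j=1}^JX^{(j)}.$$
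Then $|X|\le r$. The distribution of $X$ does not depend on any measure $\mu$.

Now fix $\mu$ as in Proposition 4.1. Let $T$ be a set of exactly $k$ points that contains its support. We measure the additive structure of $T$ at a point by
$$\psi(t):=k^{-2}\,\#\{(t_1,t_2,t_3)\in T^3:t_1+t_2+t_3=t\}\in[0,1].$$
By the pigeonhole principle, some $j\le J$ satisfies
$$\mu\{t:1/M_{j+1}<\psi(t)\le1/M_j\}\le2/J. \tag{4.2}$$
Fix this scale. We call $t\in T$ *structured* if $\psi(t)>1/M$. The *unstructured* points form the set
$$T_0:=\{t\in T:\psi(t)\le1/M_{j+1}\}.$$
We will show that $X^{(j)}$ is weak with probability at least $1/2$.

### 4.3 Stars and holes

We first allow $m$ frequencies to be drawn from a distribution that depends on $T$. Section 4.4 removes this dependence.

**Structured points: Cancellation by a star.** Write $\widehat f(z):=\mathbb E_t[f(t)\chi_z(t)]$. The Wiener norm $\|f\|_{\mathbb A}:=\sum_z|\widehat f(z)|$ is submultiplicative and translation invariant.

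The function $t\mapsto k^{-1}\#\{(t_1,t_2)\in T^2:t_1+t_2=t\}$ has nonnegative Fourier coefficients and equals one at the origin. So its Wiener norm is one. The function $\psi$ is an average of its translates, which gives $\|\psi\|_{\mathbb A}\le1$. Also, $\mathbb E_t\psi=k/d$.

Put $\Psi:=1-(1-\psi)^\ell$. The binomial theorem gives $\|\Psi\|_{\mathbb A}\le2^\ell-1$. Since $0\le\Psi\le\ell\psi$, we have $|\widehat\Psi(z)|\le\ell k/d$. Therefore
$$\pi(z):=2^{-\ell}|\widehat\Psi(z)|+\big(1-2^{-\ell}\|\Psi\|_{\mathbb A}\big)/d$$
is a probability distribution with $0<\pi(z)\le2k/d$.

Following Maurey's empirical method, draw $z_1,\dots,z_m$ iid from $\pi$, independent of $\phi$, and define
$$h:=1-\frac1m\sum_{i=1}^m\frac{\widehat\Psi(z_i)}{\pi(z_i)}\,\chi_{z_i}.$$
For each $t$, the value $h(t)$ has mean $(1-\psi(t))^\ell$ and variance at most $4^\ell/m=1/M$. Thus $\mathbb E\,h(t)^2\le1+1/M$ at every point. At structured points, $\mathbb E\,h(t)^2\le e^{-2M}+1/M\le2/M$. Together with (4.2), this gives
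$$\mathbb E\sum_{t\in T\setminus T_0}\mu(t)h(t)^2\le\frac2J+\frac4M\le\frac6J. \tag{4.3}$$

**Unstructured points: Holes.** A *hole* is a value $y\in\mathbb Z_2^a$ outside $\phi(T_0)$. The next lemma says that holes appear at the same rate as they would for independent points. Its proof is in Appendix C.

**Lemma 4.2** (Few additive quadruples imply many holes). *Let $\lambda$ be a sufficiently large integer. Suppose that $\psi\le4^{-\lambda^3}$ on $T_0\subseteq T$, and let $b=2^a\ge2$ satisfy $k/b\le\lambda$. Let $\phi:G\to\mathbb Z_2^a$ be a uniformly random linear map, and let $y\in\mathbb Z_2^a$ be independent and uniform. For each $t_0\notin T_0$, the probabilities*
$$\mathbb P\{y\notin\phi(T_0)\}\qquad\text{and}\qquad\mathbb P\{\phi(t_0)\notin\phi(T_0)\}$$
*both lie within $e^{-10\lambda}$ of $P_b:=(1-1/b)^{|T_0|}$.*

**Lemma 4.3** (A weak star). *With probability at least $0.98$ over $\phi$ and $z_1,\dots,z_m$, the set $U+\{0,z_1,\dots,z_m\}$ is weak.*

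*Proof.* By (4.1), Lemma 4.2 applies with both $b$ and $b/2$. Note that $P_b\ge e^{-2k/b}\ge e^{-\lambda}$.

Let $\varphi$ be the fraction of values that are holes. Then $\mathbb E\,\varphi\ge P_b-e^{-10\lambda}$. Two distinct values $y,y'$ are both holes exactly when their common image in the quotient $\mathbb Z_2^a/\{0,y+y'\}$ is a hole for the induced map. Conditional on $y+y'$, the induced map and the image are independent and uniform. Hence
$$\mathbb E\,\varphi^2\le1/b+P_{b/2}+e^{-10\lambda}\le P_b^2+2e^{-10\lambda}.$$
It follows that $\mathbb E(\varphi-P_b)^2\le4e^{-10\lambda}$. Except with probability $16e^{-8\lambda}$, there are at least $bP_b/2$ holes.

The function $h$ is independent of $\phi$. By (4.3) and Lemma 4.2,
$$\mathbb E\sum_{t:\ \phi(t)\text{ is a hole}}\mu(t)h(t)^2\le2P_b\cdot\frac6J.$$
Except with probability $0.01$, the sum is at most $1200P_b/J$. When both events occur, some hole $y$ has the property that $g:=1_{\{\phi=y\}}\cdot h$ satisfies
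$$\sum_t\mu(t)g(t)^2\le\frac{2400}{bJ}.$$

We have
$$1_{\{\phi=y\}}=\frac1b\sum_{\xi\in\mathbb Z_2^a}(-1)^{\xi\cdot y}\chi_{\phi^{\mathsf T}\xi},$$
so the frequencies of $g$ lie in $U+\{0,z_1,\dots,z_m\}$. Suppose that $\phi^{\mathsf T}$ is injective and that no $z_i$ lies in $U$. Then $\widehat g$ has magnitude $1/b$ at each of the $b$ points of $U$, so $\mathbb E_tg^2\ge1/b$. In this case $g$ witnesses weakness.

For $\xi\ne0$, the point $\phi^{\mathsf T}\xi$ is uniform. So the last supposition fails with probability at most
$$\frac bd+m\Big(\pi(0)+\frac bd\Big)\le\frac{4mk}d\le\frac{4m\gamma}r\le r^{-1/2},$$
where we used $d\ge r^2$. The failure probabilities sum to less than $0.02$. ∎

### 4.4 Proof of Proposition 4.1

It remains to find a translate of a weak star inside $X^{(j)}$. We use a second moment argument.

Define
$$\rho(w):=\frac db\sum_{\xi\in\mathbb Z_2^a}\pi(w+\phi^{\mathsf T}\xi).$$
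Given $\phi$, this is the density, relative to the uniform distribution, of $z_1$ plus a uniform element of $U$. In particular, $\rho$ has mean one and is invariant under translation by $U$. Separating the term $\xi=0$ gives $\mathbb E\,\rho(z_1)\le2k/b+1\le2\lambda$. Since $\tau s=200m\lambda$, we have $\max_i\rho(z_i)\le\tau s$ with probability at least $0.99$.

Let $\mathcal S_\phi$ consist of the tuples $(w_1,\dots,w_m)$ for which $U+\{0,w_1,\dots,w_m\}$ is weak and $\max_i\rho(w_i)\le\tau s$. By Lemma 4.3, $\mathbb E\,\pi^{\otimes m}(\mathcal S_\phi)\ge0.97$. Hence $\pi^{\otimes m}(\mathcal S_\phi)\ge1/2$ with probability at least $0.94$. Fix such a map $\phi$.

Define
$$\Phi(w_1,\dots,w_m):=1_{\mathcal S_\phi}(w_1,\dots,w_m)\prod_{i=1}^m\rho(w_i).$$
The set $\mathcal S_\phi$ is invariant under translation of each entry by $U$. So the uniform average of $\Phi$ equals $\pi^{\otimes m}(\mathcal S_\phi)\ge1/2$.

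Each index tuple $\mathbf e\in\{1,\dots,s\}^{m+1}$ selects a star with root $y_{0,e_0}$ and leaves $y_{i,e_i}$. Put
$$\Phi_{\mathbf e}:=\Phi(y_{0,e_0}+y_{1,e_1},\ \dots,\ y_{0,e_0}+y_{m,e_m}),\qquad\Xi:=s^{-(m+1)}\sum_{\mathbf e}\Phi_{\mathbf e}.$$
The arguments of $\Phi$ are independent and uniform, so $\mathbb E\,\Xi\ge1/2$.

Suppose that $\mathbf e$ and $\mathbf e'$ agree exactly on a set $\mathcal I$ of positions. If $\mathcal I$ is empty, then $\Phi_{\mathbf e}$ and $\Phi_{\mathbf e'}$ are independent. Otherwise, the two stars form a connected multigraph with $2m$ edges and $2m+2-|\mathcal I|$ vertices. A spanning tree omits $|\mathcal I|-1$ edges, and we bound the factor $\rho$ on each omitted edge by $\tau s$. The sums along the tree edges are independent and uniform, so their factors have product expectation one. Thus
$$\mathbb E[\Phi_{\mathbf e}\Phi_{\mathbf e'}]\le(\tau s)^{|\mathcal I|-1}.$$
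At most a fraction $s^{-|\mathcal I|}$ of the pairs agree on $\mathcal I$. Therefore
$$\operatorname{Var}\Xi\le2^{m+1}\tau^m/s=0.02.$$

By Chebyshev's inequality, $\Xi>0$ with probability at least $0.92$. In that case $X^{(j)}$ contains a translate of a weak set, so $X$ is weak. The overall probability is at least $0.94\cdot0.92>1/2$. ∎

## 5. Conclusion

This paper determines, up to a constant factor, the best oblivious injectivity available from $k\ge\mathrm Cr$ outputs of one randomized Hadamard transform. The familiar $r\log r$ requirement comes from independent sampling. With correlated samples, a much smaller obstruction remains, and its size is the iterated logarithm. Both proofs use the large supply of subgroups in $\mathbb Z_2^n$, so the corresponding question for the discrete Fourier and cosine transforms is not settled here.

## Appendix A. Proof of Lemma 2.1

Write $\Sigma:=\Sigma_\emptyset$.

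**Poissonization.** Let $\nu=(\nu_t:t\in G)$ be iid Poisson variables with mean $\lambda:=m/(2d)$, and put
$$W:=\frac2m\sum_t\nu_t\,f_tf_t^*.$$
We can generate $\nu$ by counting the first $\operatorname{Poisson}(m/2)$ terms of an infinite uniform sequence $t_1,t_2,\dots$. Except with probability $e^{-m/6}$, at most $m$ terms are used, and then $W\preceq\frac2m\sum_{i\le m}f_{t_i}f_{t_i}^*$. It therefore suffices to prove that
$$M:=2W+9I-B$$
satisfies $M\succeq-I$, except with probability $\mathrm Cm^2e^{-\mathrm c\sqrt p}$.

**An identity for polynomials of low degree.** The orthonormal Charlier polynomials for the Poisson distribution with mean $\lambda$ satisfy
$$c_i(x+1)=c_i(x)+\sqrt{i/\lambda}\;c_{i-1}(x).$$
Their products $c_{\mathbf n}(\nu):=\prod_tc_{n_t}(\nu_t)$ are orthonormal. Consider a vector-valued polynomial $u=\sum_{|\mathbf n|\le p}u_{\mathbf n}c_{\mathbf n}(\nu)$, and set $u_{\mathbf n}=0$ when $|\mathbf n|>p$. The Poisson identity $\mathbb E[\nu_t\,F(\nu)]=\lambda\,\mathbb E\,F(\nu+e_t)$ and orthonormality give
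$$\mathbb E\,u^*Wu=\frac2m\sum_{|\mathbf n|\le p}\ \sum_t\big\langle f_t,\ \sqrt\lambda\,u_{\mathbf n}+\sqrt{n_t+1}\,u_{\mathbf n+e_t}\big\rangle^2. \tag{A.1}$$
Apply $(x+y)^2\le2x^2+2y^2$, and use $\Sigma\preceq pI$ and $\|f_t\|^2\le m$. We obtain
$$\mathbb E\,u^*Wu\le(2p+4p)\,\mathbb E\|u\|^2. \tag{A.2}$$

**Trimming.** Call $t$ and $t'$ *close* if $|\langle f_t,f_{t'}\rangle|>m/p$. By Markov's inequality, the points close to $t'$ have density at most $(p/m)^2f_{t'}^*\Sigma f_{t'}\le p^3/m$.

View $\mathbf n$ as a list of at most $p$ points, with multiplicity. Let $E_{\mathbf n}$ be the set of points close to some member of the list. Its density is at most $p^4/m$.

In (A.1), discard the terms with $t\in E_{\mathbf n}$. Apply $(x+y)^2\ge x^2/2-y^2$ to the others, and reindex the second sum by $\mathbf n+e_t$. This yields
$$\mathbb E\,u^*Wu\ge\frac12\sum_{\mathbf n}u_{\mathbf n}^*\Sigma_{E_{\mathbf n}}u_{\mathbf n}-\frac2m\sum_{\mathbf n}\ \sum_{t:\ n_t\ge1,\ t\notin E_{\mathbf n-e_t}}n_t\,\langle f_t,u_{\mathbf n}\rangle^2.$$
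The last inner sum runs over the members of the list $\mathbf n$ that are close to no other member. The matrix of inner products of their vectors has at most $p$ rows. Its diagonal entries are at most $m$, and its other entries have magnitude at most $m/p$. So its norm is at most $2m$, and the inner sum is at most $2m\|u_{\mathbf n}\|^2$.

By hypothesis, $\Sigma_{E_{\mathbf n}}\succeq B-I$. Hence
$$\mathbb E\,u^*Wu\ge\tfrac12\,\mathbb E\,u^*(B-I)u-4\,\mathbb E\|u\|^2.$$
Combining this with (A.2) and $B\succeq0$, we conclude that
$$0\le\mathbb E\,u^*Mu\le21p\;\mathbb E\|u\|^2\quad\text{whenever }\deg u\le p. \tag{A.3}$$

**From polynomials to eigenvalues.** By (A.3), multiplication by $M$, compressed to polynomials of degree at most $p$, is a self-adjoint operator with norm at most $21p$. For a fixed vector $v$, the polynomial $M^iv$ has degree at most $i$. So the compression has no effect during the first $p$ multiplications, and
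$$\mathbb E\,v^*M^{2p}v\le(21p)^{2p}\|v\|^2. \tag{A.4}$$

Set $R:=84p$ and $g(x):=T_{p-1}(1-2x/R)$, where $T_{p-1}$ is the Chebyshev polynomial. The standard Chebyshev bounds give:

- $|g(x)|\le1$ for $0\le x\le R$;
- $|g(x)|\le(4x/R)^{p-1}$ for $x>R$;
- $g(x)^2\ge\Theta:=\frac14(1+2/\sqrt R)^{2p-2}$ for $x<-1$.

Note that $\Theta\ge\mathrm c\,e^{\mathrm c\sqrt p}$. For every real $x$, these bounds imply
$$x\,g(x)^2\le R+R\,(4x/R)^{2p}-\Theta\cdot1_{x<-1}.$$
Let $\Pi_-$ be the spectral projector of $M$ for the interval $(-\infty,-1)$. Apply (A.3) to $u=g(M)v$, and use (A.4):
$$0\le\mathbb E\,v^*Mg(M)^2v\le2R\,\|v\|^2-\Theta\;\mathbb E\,v^*\Pi_-v.$$
Sum over the columns $v$ of $\Sigma^{1/2}$. Since $\operatorname{tr}\Sigma\le m$, we get $\mathbb E\operatorname{tr}(\Sigma\Pi_-)\le2Rm/\Theta$.

A unit vector $w$ in the range of $\Pi_-$ satisfies $w^*Bw>10$. Since $B\preceq I+\Sigma$, it also satisfies $w^*\Sigma w>9$. Therefore
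$$\mathbb P\{\Pi_-\ne0\}\le\frac{2Rm}{9\Theta}\le\mathrm Cm^2e^{-\mathrm c\sqrt p}.\qquad∎$$

## Appendix B. Proof of Lemma 3.1

We adapt the potential argument of [JKZ25] to weighted points. Generate $L^\perp$ as the last member of a chain $\{0\}=K_0\subset K_1\subset\cdots$ with $\log(d/b)$ steps. At each step, adjoin a uniformly random vector $z\notin K_i$. Put $\lambda:=p^{-6}$, and define
$$F_i(x):=e^{\lambda w(x+K_i)},\qquad\Phi_i:=\mathbb E_xF_i(x).$$

We have $\Phi_{i+1}=\mathbb E_x[F_i(x)F_i(x+z)]$. The average of this expression over all $z\in G$ is $\Phi_i^2$. For $z\in K_i$, it equals $\mathbb E_xF_i^2\ge\Phi_i^2$. Hence its average over $z\notin K_i$ is at most $\Phi_i^2$. By Jensen's inequality, $\mathbb E\ln\Phi_{i+1}\le2\,\mathbb E\ln\Phi_i$.

Since $\lambda w_x\le2/p\le1$, we have $\ln\Phi_0\le\Phi_0-1\le(1+2/p)\lambda w(G)/d$. Let $\Phi$ be the final potential, and let $\bar m:=w(G)/b\le m/2$. Then
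$$\mathbb E\ln\Phi\le(1+2/p)\lambda\bar m.$$
Jensen's inequality also gives $\ln\Phi\ge\lambda\bar m$ for every outcome. Apply Markov's inequality to the difference. Except with probability $4/p$,
$$\ln\Phi\le\lambda\bar m+\lambda m/4\le3\lambda m/4.$$

Because $\lambda m=p\ge1$, the function $y\mapsto ye^{-\lambda y}$ decreases for $y\ge m$. On the event above, the buckets $\mathcal C$ satisfy
$$\sum_{\mathcal C:\,w(\mathcal C)>m}w(\mathcal C)\le me^{-\lambda m}\sum_{\mathcal C}e^{\lambda w(\mathcal C)}=bm\,e^{-\lambda m}\,\Phi\le bm\,e^{-p/4}.\qquad∎$$

## Appendix C. Proof of Lemma 4.2

Each event says that a uniformly random linear map into $\mathbb Z_2^a$ vanishes at no point of a certain set $\widetilde T$. For the first event, take $\widetilde T=T_0\times\{1\}\subseteq G\times\mathbb Z_2$. For the second, take $\widetilde T=T_0+t_0$. In both cases, $\widetilde T$ consists of $|T_0|$ distinct nonzero vectors, and it has the same number of additive quadruples as $T_0$.

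Put $\varepsilon:=2^{-\lambda^3}$, and let $R(z)$ count the ordered pairs in $\widetilde T$ with sum $z$. Then
$$\sum_zR(z)^2\le\sum_{t\in T_0}k^2\psi(t)\le\varepsilon^2k^3.$$
By Cauchy–Schwarz, every vector $w$ satisfies
$$\#\{(u,u')\in\widetilde T^2:u+u'+w\in\widetilde T\}=\sum_{u''\in\widetilde T}R(u''+w)\le\varepsilon k^2. \tag{C.1}$$

Let $S_i$ be the expected number of $i$-element subsets of $\widetilde T$ on which the map vanishes. For independent events, the corresponding quantity is $S_i^0:=\binom{|T_0|}ib^{-i}\le\lambda^i/i!$. The map vanishes on a subset of rank $\varrho$ with probability $b^{-\varrho}$. So only linearly dependent subsets contribute to $S_i-S_i^0$.

Describe a dependent ordered $i$-tuple by the positions of a basis and the expansions of the other entries in that basis. There are at most $2^{i+i^2}$ descriptions. The entries are distinct and nonzero, so an entry outside the basis is a sum of at least two basis vectors. Fix the remaining basis vectors, and apply (C.1) to these two. It follows that a description of rank $\varrho$ fits at most $\varepsilon k^\varrho$ tuples. Consequently,
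$$0\le S_i-S_i^0\le\varepsilon\,2^{i+i^2}\lambda^i.$$

Apply the Bonferroni inequalities at order $i_0:=20\lambda$ to both models. The probability in question differs from $P_b$ by at most
$$\frac{2\lambda^{i_0}}{i_0!}+\varepsilon\sum_{i\le i_0}2^{i+i^2}\lambda^i\le2e^{-39\lambda}+2^{-\lambda^3+\mathcal O(\lambda^2)}\le e^{-10\lambda}$$
for large $\lambda$. ∎

## References

[BBG+26] L. Beretta, S. Bombari, M. Glasgow, R. A. Meyer, K. Shin and D. P. Woodruff. Optimal injectivity of the SparseStack. arXiv:2611.12867, 2026.

[CDD25] S. Chenakkod, M. Dereziński and X. Dong. Optimal oblivious subspace embeddings with near-optimal sparsity. *ICALP*, 2025.

[CEMT25] C. Camaño, E. N. Epperly, R. A. Meyer and J. A. Tropp. Faster linear algebra algorithms with structured random matrices. arXiv:2508.21189, 2025.

[CFS21] C. Cartis, J. Fiala and Z. Shao. Hashing embeddings of optimal dimension, with applications to linear least squares. Preprint, 2021.

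[GMV91] J. Gil, Y. Matias and U. Vishkin. Towards a theory of nearly constant time parallel algorithms. *FOCS*, 1991.

[Gre05] B. Green. A Szemerédi-type regularity lemma in abelian groups, with applications. *Geom. Funct. Anal.* 15, 2005.

[Hei26] D. Heidary. SparseStack is an optimal oblivious subspace embedding. arXiv:2609.02978, 2026.

[HMT11] N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness. *SIAM Rev.* 53, 2011.

[HRT26] H. Huang, M. Rudelson and K. Tikhomirov. Well-invertible column subsets of sparse matrices are rare. arXiv:2607.05384, 2026.

[JKZ25] M. Jaber, V. M. Kumar and D. Zuckerman. Linear hashing is optimal. *STOC*, 2025.

[Käm18] L. Kämmerer. Multiple rank-1 lattices as sampling schemes for multivariate trigonometric polynomials. *J. Fourier Anal. Appl.* 24, 2018.

[OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

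[SHV15] R. Scheibler, S. Haghighatshoar and M. Vetterli. A fast Hadamard transform for signals with sublinear sparsity in the transform domain. *IEEE Trans. Inform. Theory* 61, 2015.

[Tro11] J. A. Tropp. Improved analysis of the subsampled randomized Hadamard transform. *Adv. Adapt. Data Anal.* 3, 2011.

[Yan26] Y. Yang. Subspace embeddings with the rerandomized SRHT. arXiv:2609.13946, 2026.
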